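# Learning the Selection Threshold in Image-on-Scalar Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation regions in neuroimaging are often selected by thresholding an estimated coefficient map, such as the output of a deep neural network. The known guarantees for this step use a threshold that depends on unknown features of the map. We ask whether the threshold can be learned when the number of subjects $M$ is fixed, the number of voxels grows, and effects may fade continuously to zero. The answer turns on whether $M$ exceeds the number of covariates $Q$. If it does, an explicit rule satisfies an oracle inequality for the sign error of any cross-fitted network, and is consistent without smoothness or a minimum signal strength. If $M=Q$, no method is consistent in this generality. We then characterize, up to logarithms, the selection rates that are simultaneously attainable over Hölder classes with a margin condition. Unlike estimation, selection can pay a polynomial price for adaptation. For Hölder exponents up to one, the price vanishes if and only if $M>Q$ and the image has at least three dimensions.

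## 1 Introduction

Image-on-scalar regression relates a brain image to covariates such as age, diagnosis and cognitive score. Its main output is a map that labels each voxel as positively associated, negatively associated or unassociated with a covariate. Zhang, Li, Sripada and Kang [20] estimate the spatially varying coefficients by neural networks and obtain this map by hard thresholding. Their Theorem 2 asserts that, with the number of subjects fixed, a sufficiently small threshold meets any given tolerance for the sign error. How small depends on the unknown coefficient. In practice they match the fraction of voxels detected by mass univariate analysis (MUA). That rule is not consistent: with tests of level 0.05 and no effect at all, it selects about 5% of the voxels at every resolution.

Learning the threshold is difficult for three reasons. First, the true signs are never observed, so the sign error cannot be evaluated on held-out data. Second, a continuous effect takes arbitrarily small values near the edge of its region, so the threshold must tend to zero while staying above an unknown estimation error. Third, a faint plateau in the estimate has two explanations. It may be a weak effect present at every voxel, or a blurred image of small islands between which the effect is exactly zero. These are close in mean square but require opposite labels at most voxels.

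**Main contribution.** We show that one subject beyond the number of covariates makes the threshold learnable. We give an explicit rule with a finite-sample oracle inequality, valid for any cross-fitted estimate and any bounded coefficient. We prove that the extra subject is necessary for universal sign consistency. Our main theorem gives a necessary and sufficient condition for a list of selection rates to be attainable simultaneously over given smoothness and margin classes. It covers all Hölder exponents when $M>Q$, and exponents up to one when $M=Q$. In particular, our rule applied to a uniformly accurate estimate retains more than half of each optimal rate exponent, and no method can guarantee a fixed fraction above one half.

## 2 Related work

Spatially varying coefficient models select regions by tests whose justification needs many subjects [22]. A later version [21] of the network method proves selection consistency when the nonzero effects are bounded away from zero. Confidence regions for excursion sets [11], bounds on the proportion of active voxels [16], and estimators of the proportion of nonzero Gaussian means [7] address related targets. Mallik et al. [10] estimate the point at which a regression function leaves its baseline.

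The closest theory concerns level sets under a margin condition [1, 13]. Rigollet and Vert [14] allow a flat part at the level of interest, and handle it by an offset that depends on the smoothness. The optimal exponent for a single class below is the regression analogue of theirs, and we do not claim it as new. Singh, Scott and Nowak [17] obtain adaptive estimators under a condition that excludes flat parts. Patschkowski and Rohde [12] study the support of a density, where no observations fall in the null region. We know of no earlier result showing a polynomial price of adaptation for recovering the zero set of a regression function, or determining that price.

We borrow several techniques. Unbiased estimation of squared error underlies honest confidence balls [2, 9, 15], where a fourth-root barrier also appears. Our proofs use Lepski's method [4, 8], tournaments of tests [3], Ingster's chi-square method [6], and the confounding of a rough mean with noise [2, 19]. Describing adaptation by the set of all attainable exponents follows work on bandits [5].

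## 3 Method

### 3.1 Image-on-scalar regression

Divide $[0,1]^K$ into $V=n^K$ equal cubes with centers $d_1,\dots,d_V$, where $n$ is a power of two. Let $X\in\mathbb R^{M\times Q}$ be a fixed covariate matrix of rank $Q$. We observe

$$y_v=X\beta^*(d_v)+\epsilon_v\in\mathbb R^M,\qquad v=1,\dots,V.\tag{1}$$

The $MV$ noise entries are independent and centered, with sub-Gaussian norm at most $L$. Entries at the same voxel have the same variance $\sigma^2(d_v)$. Their laws are otherwise arbitrary and unknown. We call such noise *admissible*. Individual effects are treated in a remark after Theorem 1.

Fix a covariate $q$, and write $\beta=\beta_q^*$ and $\beta_v=\beta(d_v)$. The other coefficients are unrestricted. A *selector* maps the data to labels in $\{-1,0,1\}^V$. Its *sign error* is the fraction of voxels whose label differs from $\operatorname{sign}(\beta_v)$. The fraction of weakly active voxels is

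$$F(t)=V^{-1}\#\{v:0<|\beta_v|\le t\}.$$

### 3.2 A data-driven threshold

**Estimation.** Split the voxels into two folds by the parity of their first grid index. An estimate $g=(g_v)$ of $(\beta_v)$ is *cross-fitted* if its values on each fold depend only on the data in the other fold. For example, one may train a network on each fold and evaluate it on the other. Put $\mathrm{MSE}=V^{-1}\sum_v(g_v-\beta_v)^2$.

Let $\mathbf c^\top$ be the $q$th row of $(X^\top X)^{-1}X^\top$. The MUA estimate is $z_v=\mathbf c^\top y_v$. If $M>Q$, let $e_v$ be the least squares residual vector at voxel $v$, and put

$$\hat\nu_v=\|\mathbf c\|^2\|e_v\|^2/(M-Q).$$

Then $Ez_v=\beta_v$ and $E\hat\nu_v=\operatorname{Var}z_v$.

**Selection.** A threshold $\rho$ gives the labels $\operatorname{sign}(g_v)I(|g_v|>\rho)$, with sign error $\mathrm{Err}(\rho)$. A selected voxel can be mislabeled only if $(\beta_v-g_v)^2/g_v^2\ge1$, and this ratio has an unbiased estimate. We therefore choose

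$$\hat\rho\in\arg\min_{\rho\in\mathcal R}\ \sum_{v:\,|g_v|>\rho}\left\{4\,\frac{(z_v-g_v)^2-\hat\nu_v}{g_v^2}-1\right\}+\frac{\lambda}{\rho^4},\tag{2}$$

where $\mathcal R=\{\infty\}\cup\{2^{-j}:0\le j\le\log_2V\}$. In all asymptotic statements $\lambda=(\log V)^2$.

**Algorithm.** Group the voxels by the dyadic interval containing $|g_v|$, add the summands of (2) within each group, and take cumulative sums. Given $g$ and the MUA output, this requires one pass through the voxels.

### 3.3 Theoretical Properties

Theorem 1 compares $\hat\rho$ with every other threshold. Theorem 2 settles when sign consistency is possible without quantitative assumptions. Theorem 3 characterizes the attainable rates, and Corollary 4 draws the consequences for (2). Proofs are in the Supplementary Materials.

**Definition 1.** For $s,\gamma>0$ with $s\gamma\le1$, let $\mathcal F(s,\gamma,L)$ consist of the functions $\beta$ with Hölder norm of order $s$ at most $L$ and with $F(t)\le Lt^\gamma$ for all $t>0$. For integer $s$, the norm requires the derivatives of order $s-1$ to be Lipschitz. Put

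$$r^*(s,\gamma)=\frac{s\gamma}{2s+K}.$$

Given finitely many pairs $(s_i,\gamma_i)$, positive exponents $(r_i)$ are *attainable* if the following holds for every $L$. There are a selector and a constant $C$ such that, for every $i$ and all large $V$, the expected sign error is at most $V^{-r_i}(\log V)^C$, uniformly over $\mathcal F(s_i,\gamma_i,L)$ and admissible noise.

An effect that vanishes like the $s$th power of the distance to a hypersurface corresponds to $\gamma=1/s$. This is the reason for the range $s\gamma\le1$.

**Theorem 1.** *Let $M>Q$ and $\max_v|\beta_v|\le L$, and let $g$ be any cross-fitted estimate. There are $c,C>0$, depending only on $X$ and $L$, such that with probability at least $1-Ce^{-c\lambda}\log V$,*

$$\mathrm{Err}(\hat\rho)\le\min_{\rho\in\mathcal R}\left\{\mathrm{Err}(\rho)+\frac1V\sum_{|g_v|>\rho}\left(\frac{16(g_v-\beta_v)^2}{g_v^2}-1\right)_++\frac{8\lambda}{V\rho^4}\right\}.\tag{3}$$

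*In particular,*

$$\mathrm{Err}(\hat\rho)\le\min_{\rho\in\mathcal R}\left\{F(2\rho)+\frac{17\,\mathrm{MSE}}{\rho^2}+\frac{8\lambda}{V\rho^4}\right\}.\tag{4}$$

The theorem assumes nothing about the architecture, the training algorithm or the continuity of $\beta$. The middle term of (3) vanishes when $\max_v|g_v-\beta_v|\le\rho/4$.

**Remark.** Suppose $K\le4$ and (1) also contains individual effects $\alpha^*(d_v)\in\mathbb R^M$ that are $L$-Lipschitz and identified by $X^\top\alpha^*=0$. Theorem 1 still holds if $\|e_v\|^2$ is replaced by $(e_v-e_{v'})^\top(e_v-e_{v''})$, where $v',v''$ are two nearest other voxels in the same fold.

Let $\mathcal B$ be the class of bounded, almost everywhere continuous $\beta$ with $\lim_{t\downarrow0}\limsup_{V\to\infty}F(t)=0$. Without this last condition, fixed thresholds applied to a consistent estimate cannot make the sign error arbitrarily small.

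**Theorem 2.** *(a) Let $M>Q$ and $\beta\in\mathcal B$. If $g$ is cross-fitted and $\mathrm{MSE}\to0$ in probability, then $\mathrm{Err}(\hat\rho)\to0$ in probability. A single choice of $g$ works for all $\beta\in\mathcal B$ and all admissible noise.*

*(b) Let $M=Q$. No selector has sign error tending to zero in probability for all continuous $\beta\in\mathcal B$ and all admissible noise, even if the noise law is the same at every voxel.*

We turn to rates. Call a cross-fitted $g$ *uniformly accurate up to order $\bar s$* if, for all $s\le\bar s$, all $L$ and all large $V$,

$$\max_v|g_v-\beta_v|\le\delta_s:=(\log V)^2V^{-s/(2s+K)}\tag{5}$$

with probability at least $1-V^{-2}$, uniformly over the Hölder ball and admissible noise. Lemma 5 gives such an estimate for every $\bar s$. For an ordered pair of classes $(i,j)$, put

$$\theta=\frac{1+1/\gamma_j}{1+\gamma_i},\qquad A=1+\frac2{\gamma_j}+2\theta,\qquad B=\frac{K\theta}{s_i},$$

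$$\Phi_{ij}=\begin{cases}\max\{1/A,\ 2/(A+B)\},&M>Q,\\ \min\{1/B,\ 2/(A+B)\},&M=Q.\end{cases}$$

**Theorem 3.** *Consider finitely many pairs $(s_i,\gamma_i)$, with all $s_i\le1$ if $M=Q$. The exponents $(r_i)$ are attainable if and only if*

$$r_i\le r^*(s_i,\gamma_i)\ \text{ for all }i,\qquad \min(r_i,r_j)\le\Phi_{ij}\ \text{ for all }i\ne j.\tag{6}$$

*In that case they are attained by thresholding, at a data-driven level, any estimate that is uniformly accurate up to order $\max_is_i$.*

**Remark.** Given the first condition in (6), the second can fail only if $s_i<s_j$ and $\gamma_i>\gamma_j$ (see Section E). Adapting to $s$ alone or to $\gamma$ alone therefore costs only logarithms. Also, any fixed number of subjects beyond $Q+1$ leaves the attainable exponents unchanged.

**Corollary 4.** *(a) Let $M>Q$, and apply (2) to an estimate that is uniformly accurate up to order $\bar s$. On every class with $s\le\bar s$, this selector attains the exponent*

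$$\min\left\{r^*(s,\gamma),\ \frac{\gamma}{4+\gamma}\right\}>\frac{r^*(s,\gamma)}2.$$

*It attains the optimal exponent whenever $s(2+\gamma)\le K$.*

*(b) For every $\kappa>1/2$ there are two classes on which the exponents $\kappa r^*$ are not attainable. If $M=Q$, this holds for every $\kappa>0$.*

*(c) One selector attains $r^*$ on all classes with $s\le1$ if and only if $K\ge3$ and $M>Q$.*

## 4 Examples

**Setup.** Take $(s_1,\gamma_1)=(K/(2K+2),\,2)$ and $(s_2,\gamma_2)=(1,1)$. The first class allows rough effects but few weakly active voxels. The second contains Lipschitz effects that fade linearly. Each has optimal exponent $1/(K+2)$. For the pair $(1,2)$ we have $\theta=2/3$, $A=13/3$ and $B=4(K+1)/3$.

**Results.** Table 1 is computed from Theorem 3.

Table 1: The largest exponent attainable on both classes at once.

| Dimension $K$ | Class known | Class unknown, $M>Q$ | Class unknown, $M=Q$ |
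|---|---|---|---|
| 1 | 1/3 | 2/7 | 2/7 |
| 2 | 1/4 | 6/25 | 6/25 |
| 3 | 1/5 | 1/5 | 3/16 |
| 4 | 1/6 | 1/6 | 3/20 |

In two dimensions, the obstruction is a ramp of height and width about $V^{-6/25}$. It is easily distinguished from zero. It cannot be distinguished from scattered islands of height about $V^{-4/25}$ and diameter about $V^{-12/25}$, which cover a vanishing fraction of the same region.

## 5 Discussion

An accurate estimate of a coefficient map does not by itself reveal where the coefficient is zero. One residual degree of freedom per voxel supplies enough additional information for consistency, although it never estimates any single noise variance consistently. For three-dimensional images and Hölder exponents up to one, it also gives the optimal rates.

Theorems 1 and 2(a) allow jumps, but the matching upper bounds of Theorem 3 do not. We have not determined the logarithmic factors, or proved sufficiency when $M=Q$ and $s>1$. We also do not claim that networks trained by gradient descent satisfy (5). For such networks, (3) and (4) apply with whatever out-of-fold error they achieve.

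## Broader Impact

A threshold with a stated guarantee reduces the analyst's discretion in reporting brain regions. The guarantee relies on noise that is independent across voxels, which spatial smoothing during preprocessing would violate. The rule has not been tested on imaging data and should be validated before clinical use.

## References

[1] Audibert, J.-Y., and Tsybakov, A. B. Fast learning rates for plug-in classifiers. *Annals of Statistics* 35 (2007), 608–633.

[2] Baraud, Y. Confidence balls in Gaussian regression. *Annals of Statistics* 32 (2004), 528–551.

[3] Birgé, L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP Probabilités et Statistiques* 42 (2006), 273–325.

[4] Goldenshluger, A., and Nemirovski, A. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* 6 (1997), 135–170.

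[5] Hadiji, H. Polynomial cost of adaptation for X-armed bandits. In *Advances in Neural Information Processing Systems* (2019).

[6] Ingster, Y. I., and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[7] Jin, J. Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society B* 70 (2008), 461–493.

[8] Lepskii, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35 (1991), 454–466.

[9] Li, K.-C. Honest confidence regions for nonparametric regression. *Annals of Statistics* 17 (1989), 1001–1008.

[10] Mallik, A., Sen, B., Banerjee, M., and Michailidis, G. Threshold estimation based on a p-value framework in dose-response and regression settings. *Biometrika* 98 (2011), 887–900.

[11] Maullin-Sapey, T. J., and Telschow, F. J. E. Spatial confidence regions for piecewise continuous processes. arXiv:2511.08216 (2025).

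[12] Patschkowski, T., and Rohde, A. Adaptation to lowest density regions with application to support recovery. *Annals of Statistics* 44 (2016), 255–287.

[13] Polonik, W. Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Annals of Statistics* 23 (1995), 855–881.

[14] Rigollet, P., and Vert, R. Optimal rates for plug-in estimators of density level sets. *Bernoulli* 15 (2009), 1154–1178.

[15] Robins, J., and van der Vaart, A. Adaptive nonparametric confidence sets. *Annals of Statistics* 34 (2006), 229–253.

[16] Rosenblatt, J. D., Finos, L., Weeda, W. D., Solari, A., and Goeman, J. J. All-resolutions inference for brain imaging. *NeuroImage* 181 (2018), 786–796.

[17] Singh, A., Scott, C., and Nowak, R. Adaptive Hausdorff estimation of density level sets. *Annals of Statistics* 37 (2009), 2760–2782.

[18] Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

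[19] Wang, L., Brown, L. D., Cai, T. T., and Levine, M. Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36 (2008), 646–664.

[20] Zhang, D., Li, L., Sripada, C., and Kang, J. Image-on-scalar regression via deep neural networks. arXiv:2006.09911 (2020).

[21] Zhang, D., Li, L., Sripada, C., and Kang, J. Image response regression via deep neural networks. *Journal of the Royal Statistical Society B* 85 (2023), 1589–1614.

[22] Zhu, H., Fan, J., and Kong, L. Spatially varying coefficient model for neuroimaging data with jump discontinuities. *Journal of the American Statistical Association* 109 (2014), 1084–1098.

# Supplementary Materials

Write $\ell=\log V$ and $h_s=V^{-1/(2s+K)}$, so that $Vh_s^K=h_s^{-2s}$ and $\delta_s=\ell^2h_s^s$. Constants $c,C$ may depend on $X$, $K$, $L$ and the class parameters. Outside Section A, $V$ is large.

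We use Bernstein's inequality [18, Theorem 2.8.1]. If the $Y_j$ are independent and centered, with sub-exponential norms $\|Y_j\|_{\psi_1}\le m_j$, then

$$\Pr\Big(\Big|\sum_jY_j\Big|>u\Big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\sum_jm_j^2},\frac{u}{\max_jm_j}\Big\}\Big).$$

In particular, $|\sum_jY_j|\le C\ell(\sum_jm_j^2)^{1/2}$ with probability at least $1-V^{-3}$.

## A Proof of Theorem 1

For $g_v\ne0$ put

$$T_v=\frac{(z_v-g_v)^2-\hat\nu_v}{g_v^2},\qquad t_v=\frac{(\beta_v-g_v)^2}{g_v^2}.$$

Let $\rho_j=2^{-j}$ for $j\ge0$ and $\rho_{-1}=\infty$. Define $\mathcal A_j=\{v:\rho_j<|g_v|\le\rho_{j-1}\}$ and $\lambda_j=\lambda(\rho_j^{-4}-\rho_{j-1}^{-4})$, so that $\lambda_j\ge\frac{15}{16}\lambda\rho_j^{-4}$.

Fix a fold $I$ and condition on the other fold. With $\xi_v=z_v-\beta_v$,

$$T_v-t_v=\{2(\beta_v-g_v)\xi_v+\xi_v^2-\hat\nu_v\}/g_v^2.$$

For $v\in\mathcal A_j\cap I$ these variables are independent and centered, with $\psi_1$-norm at most $C\rho_j^{-2}$. Apply Bernstein's inequality to four times their sum, with $N=|\mathcal A_j\cap I|$ and $u=(N+\lambda_j)/2$. Since $u^2\ge N\lambda_j$, the failure probability is at most $2e^{-c\lambda}$. A union bound gives, with the stated probability,

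$$\Big|4\sum_{v\in\mathcal A_j}(T_v-t_v)\Big|\le\frac{|\mathcal A_j|}2+\lambda_j\quad\text{for all }j.\tag{7}$$

Let $\Gamma(\rho)$ be the criterion in (2). For $\rho<\rho'$ in $\mathcal R$, let $O=\{v:\rho<|g_v|\le\rho'\}$. Summing (7) yields

$$\sum_{v\in O}\Big(4t_v-\frac32\Big)\le\Gamma(\rho)-\Gamma(\rho')\le\sum_{v\in O}\Big(4t_v-\frac12\Big)+\frac{2\lambda}{\rho^4}.\tag{8}$$

Suppose first that $\hat\rho<\rho$. Selecting a voxel lowers the error count by one if $g_v\beta_v>0$. Otherwise $t_v\ge1$, and the count rises by at most one. In both cases the change is at most $\frac12(4t_v-\frac32)$. The left inequality of (8) gives

$$V\{\mathrm{Err}(\hat\rho)-\mathrm{Err}(\rho)\}\le\tfrac12\{\Gamma(\hat\rho)-\Gamma(\rho)\}\le0.$$

Suppose next that $\hat\rho>\rho$, and take $\rho'=\hat\rho$. The middle expression in (8) is nonnegative, so

$$|O|\le\sum_{v\in O}(16t_v-1)+8\lambda\rho^{-4}.$$

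The two error counts differ by at most $|O|$, which proves (3).

If $|g_v-\beta_v|\le\rho$, the threshold $\rho$ can mislabel $v$ only when $0<|\beta_v|\le2\rho$. Hence $\mathrm{Err}(\rho)\le F(2\rho)+\mathrm{MSE}/\rho^2$, and (4) follows. ∎

**Proof of the remark.** The $z_v$ are unchanged, and only (7) needs checking. We have

$$E(e_v-e_{v'})^\top(e_v-e_{v''})=(M-Q)\sigma^2(d_v)+O(n^{-2}),$$

and $n^{-2}\le V^{-1/2}$. The sum over $\mathcal A_j\cap I$ thus acquires a bias of at most $CNV^{-1/2}\rho_j^{-2}\le N/4+C'\rho_j^{-4}$. This is at most $u/2$ once $\lambda$ exceeds a constant, which we may assume by enlarging $C$. The dependency graph of the summands has bounded degree, so they split into a bounded number of independent families. Bernstein's inequality for each family bounds the centered sum by $u/2$, except with probability $Ce^{-c\lambda}$. ∎

## B Two lemmas

The first lemma is standard [4, 8].

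**Lemma 5.** *Fix $\bar s$. There is $C_0$ such that the following holds for every dyadic cube $\Delta$ of side $h\ge C_0/n$ and each fold $I$. Fit a polynomial of degree at most $\lceil\bar s\rceil-1$ to $(z_u)_{u\in\Delta\cap I}$ by least squares. Its value at a voxel $v\in\Delta$ has the form $\sum_u\pi_{vu}z_u$ with $|\pi_{vu}|\le C/(Vh^K)$. Its bias is at most $Ch^s$ on the Hölder ball of order $s\le\bar s$, and its centered part has sub-Gaussian norm at most $C(Vh^K)^{-1/2}$. Moreover, there is an estimate that is uniformly accurate up to order $\bar s$.*

*Proof.* Rescale $\Delta$ to the unit cube. As $nh\to\infty$, the averaged Gram matrix of the monomials over either fold converges to their positive definite Lebesgue Gram matrix. This bounds the weights and hence the sub-Gaussian norm. Polynomial reproduction and Taylor's theorem bound the bias.

For each voxel $v$ and dyadic $h\in[C_0/n,1]$, let $J_h$ be the interval of radius $\ell(Vh^K)^{-1/2}$ around the fit from the opposite fold. Take the largest $h$ for which $\bigcap_{h'\le h}J_{h'}$ is nonempty, and let $g_v$ be the midpoint of this intersection. For $h\le h_s$ the bias is at most $C(Vh^K)^{-1/2}$. So, except with probability $CV\ell e^{-c\ell^2}$, every such $J_h$ contains $\beta_v$ at every voxel. Then $g_v$ and $\beta_v$ both lie in $J_h$ for the largest dyadic $h\le h_s$, and $|g_v-\beta_v|\le C\ell h_s^s\le\delta_s$. ∎

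When $M=Q$, let $\varsigma_m\in\{-1,1\}$ satisfy $\varsigma_m\mathbf c_m=|\mathbf c_m|$. For $\zeta\in\mathbb R^M$ define

$$H\zeta=\|\mathbf c\|_1^{-1}X^{-1}(\varsigma_1\zeta_1,\dots,\varsigma_M\zeta_M)^\top.$$

The $q$th coordinate of $H\zeta$ is a convex combination of the $\zeta_m$, with weights $|\mathbf c_m|/\|\mathbf c\|_1$.

**Lemma 6.** *Let $M=Q$. Let $\zeta_m(d_v)\in[0,1]$ be independent over $(m,v)$, with laws not depending on $m$, and let $\beta^0$ be a fixed main effect. Data generated with main effect $\beta^0+H\zeta$ and standard Gaussian noise have the same law as data generated with main effect $\beta^0+HE\zeta$ and some admissible noise, for an $L$ depending only on $X$.*

*Proof.* Add $\varsigma_m\{\zeta_m(d_v)-E\zeta_m(d_v)\}/\|\mathbf c\|_1$ to the noise of subject $m$ at voxel $v$. These terms are independent, centered and bounded, and their variances do not depend on $m$. ∎

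## C Proof of Theorem 2

**(a)** Apply (4) with a fixed $\rho$, let $V\to\infty$, and then let $\rho\downarrow0$.

For a universal $g$, average the $z_u$ from the opposite fold over dyadic cubes of side $h$, where $h\to0$ and $Vh^K\to\infty$. The variance tends to zero. The bias is at most the oscillation of $\beta$ on the cube. Its mean square tends to zero because $\beta$ is Riemann integrable.

**(b)** Suppose such a selector exists. We construct continuous main effects $\beta^{(k)}$ with nonnegative $q$th coordinate, starting from $\beta^{(0)}=0$.

At step $k$, let the $\zeta_m(d_v)$ be independent, equal to $2^{-k}$ with probability $2^{-k}/(8M)$ and to zero otherwise. The $q$th coordinate of $\beta^{(k-1)}+HE\zeta$ is continuous and bounded below by a positive number, so it belongs to $\mathcal B$. Use the noise given by Lemma 6, whose law is the same at all voxels and resolutions. By assumption, there is $V_k>V_{k-1}$ at which the expected fraction of voxels not labeled $+1$ is at most $1/8$.

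By Lemma 6 and Markov's inequality, some realization of $\zeta$ on this grid has two properties:

- The vector $\zeta(d_v)$ is nonzero on a fraction at most $2^{-k}/4$ of the voxels.
- Under $\beta^{(k-1)}+H\zeta$ with Gaussian noise, the expected fraction labeled $+1$ is at least $1/2$.

Extend this realization to each voxel cube by a pyramid vanishing on the boundary of the cube, and put $\beta^{(k)}=\beta^{(k-1)}+H\zeta$. The sequence converges uniformly to a continuous $\beta^*$.

Centers of coarser cubes lie on the boundaries of finer cubes. Hence later steps do not change the values on grid $V_k$. Also, on every grid, the pyramids of step $k$ are nonzero on a fraction at most $2^{-k}/4$ of the voxels. Thus $\beta=\beta_q^*$ vanishes on at least $3/4$ of each grid. With Gaussian noise, the expected sign error is at least $1/4$ at every $V_k$.

It remains to check that $\beta\in\mathcal B$. In a dyadic cube of side $h\ge1/n$, a fraction at most $4Ku$ of the voxel centers lie within distance $uh$ of the boundary. Apply this to the finitely many pyramids of the first $k$ steps. Since all contributions to $\beta$ are nonnegative, $F(t)\le C_kt+2^{-k}/4$ for all $k$ and $V$. So $\beta\in\mathcal B$, a contradiction. ∎

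## D Proof of Theorem 3: sufficiency

Assume (6). Write $h_i=h_{s_i}$, $\delta_i=\delta_{s_i}$ and $R_i=V^{-r_i}\ell^\Lambda$. Choose the constant $\Lambda\ge8$ so large that $\delta_i^{\gamma_i}\le R_i/\ell^2$ for all $i$, and $\Lambda\theta\ge2$ for every pair. In class $i$, on the event (5),

$$\mathrm{Err}(\delta_i)\le F(2\delta_i)\le R_i.\tag{9}$$

We choose among these thresholds by pairwise tests. Fix a pair, labeled so that $s_1<s_2$. Put $r=\min(r_1,r_2)$ and $R=\max(R_1,R_2)$.

**Step 1: scales.** Consider the $O(\ell)$ levels $a=2^jR^{1/\gamma_2}$ with $j\ge0$ and $a\le2\delta_1$. For each, put

$$b=(Ra/\ell)^{1/(1+\gamma_1)}.$$

Let $h$ be the largest power of two not exceeding $\min(b^{1/s_1},h_1)$, and let $k=\max(1,Vh^K)$. We claim that, uniformly in $a$,

$$\delta_2=o(a),\qquad a=o(b),\qquad VRa^2\min(1,kb^2)\ge\ell^7.\tag{10}$$

The first two statements follow from $(\delta_2/a)^{\gamma_2}\le\ell^{-2}$ and $(a/b)^{1+\gamma_1}=\ell a^{\gamma_1}/R\le C/\ell$.

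For the third, note that

$$r(1+2/\gamma_2)\le\frac{s_2\gamma_2+2s_2}{2s_2+K}\le1,\tag{11}$$

so $VRa^2\ge\ell^\Lambda$. If $b^{1/s_1}\ge h_1$, then $kb^2\ge c$ and the claim follows. Otherwise use $b\ge R^\theta/\ell\ge\ell V^{-r\theta}$ to get

$$VRa^2b^2k\ge c\,\ell^\Lambda V^{1-rA+(1-rB)_+}.$$

The exponent of $V$ is nonnegative because $r\le\Phi_{12}$. This proves (10). If $M=Q$, then also $rB\le1$, so $Vh^K\to\infty$.

**Step 2: the test.** Fix a level $a$ and a fold $I$. Call the dyadic cubes of side $h$ cells. For $v\in I$ we define a statistic $U_v$ from the data of fold $I$ in the cell $\Delta$ containing $v$.

If $M>Q$, use the weights of Lemma 5 and put

$$U_v=\Big(\sum_u\pi_{vu}z_u\Big)^2-\sum_u\pi_{vu}^2\hat\nu_u.$$

When $h<C_0/n$, take single voxels as cells and $\pi_{vv}=1$. In either case $EU_v=\bar\beta_v^2$, where $\bar\beta_v=\sum_u\pi_{vu}\beta_u$. In class $i$ we have $|\bar\beta_v-\beta_v|\le Ch^{s_i}$.

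If $M=Q$, let $U_v$ be the average of $z_uz_{u'}$ over distinct $u,u'\in\Delta\cap I$. Here $s_i\le1$, so in class $i$ the oscillation of $\beta$ on a cell is at most $Ch^{s_i}$.

Now define

$$\mathcal A=\{v\in I:a/2\le|g_v|\le3a\},\qquad N=|\mathcal A|,\qquad W=\sum_{v\in\mathcal A}\Big\{\operatorname{sign}(g_v)z_v-\frac{U_v}b\Big\}.$$

The test favors class 2 if $N\ge VR/2$ and $W>Na/4$ for some level and fold. Otherwise it favors class 1.

**Step 3: concentration.** Suppose $\beta$ lies in either class. Condition on the opposite fold, and assume that the bound (5) holds on $I$. This event and the set $\mathcal A$ are determined by the opposite fold.

For $v\in\mathcal A$, we have $|\beta_v|\le7\delta_1$. Thus $|\bar\beta_v|$ (if $M>Q$) or $\max_\Delta|\beta|$ (if $M=Q$) is at most $C\delta_1$. Since $h\le h_1$, we also have $\delta_1\le\ell^2k^{-1/2}$. Expanding the square gives

$$\|U_v-EU_v\|_{\psi_1}\le C(\delta_1k^{-1/2}+k^{-1})\le C\ell^2/k.$$

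For $M=Q$, this uses $U_v=(m\bar z^2-\overline{z^2})/(m-1)$, where $m=k/2$ and the bars denote averages over $\Delta\cap I$.

Different cells are independent. If $N_\Delta=|\mathcal A\cap\Delta|$, then $\sum_\Delta N_\Delta^2\le kN$. Bernstein's inequality and (10) show that, when $N\ge VR/2$,

$$|W-EW|\le C\ell\sqrt N+C\ell^3b^{-1}\sqrt{N/k}=o(Na)\tag{12}$$

except with probability $O(V^{-3})$.

**Step 4: class 1.** Here $h^{s_1}\le b$. Let $C_1b$ be the bias or oscillation bound from Step 2, and put $C_2=\max(2C_1,4)$.

If $M>Q$, the mean of a summand of $W$ is at most

$$|\beta_v|-(|\beta_v|-C_1b)_+^2/b.$$

This is nonpositive if $\beta_v=0$ or $|\beta_v|>C_2b$. Otherwise it is at most $C_2b$.

If $M=Q$, let $m_\Delta=\max_\Delta|\beta|$. When $m_\Delta>C_2b$, all values in the cell have the same sign and size at least $m_\Delta/2$. Then $EU_v\ge m_\Delta b$, and the cell contributes at most zero to $EW$. When $m_\Delta\le C_2b$, the quantity $|EU_v|$ is at most $C_2b$ times the average of $|\beta_u|$ over $\Delta\cap I$. The cell then contributes at most $(1+C_2)\sum_{u\in\Delta\cap I}|\beta_u|$.

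In both cases,

$$EW\le CbVF(C_2b)\le CVb^{1+\gamma_1}=CVRa/\ell.$$

By (12) and a union bound, the test favors class 1 except with probability $O(V^{-2})$.

**Step 5: class 2.** Suppose $\beta$ is in class 2 and $F(2\delta_1)>R\ell^2$. Since $F(R^{1/\gamma_2})\le LR$ and there are $O(\ell)$ levels, some level and fold contain at least $VR/2$ voxels with $a<|\beta_v|\le2a$. On the event (5), all of them lie in $\mathcal A$, because $\delta_2=o(a)$.

Also $h^{s_2}\le h_2^{s_2}=o(a)$. Hence every $v\in\mathcal A$ has $\operatorname{sign}(g_v)\beta_v\ge a/3$ and $EU_v\le16a^2$. It follows that

$$EW\ge Na(1/3-16a/b).$$

By (10) and (12), the test favors class 2 except with probability $O(V^{-2})$.

**Step 6: the tournament.** For each pair with $s_1<s_2$, run the test if more than $VR\ell^2$ voxels satisfy $\delta_2<|g_v|\le\delta_1$, and eliminate the class that it does not favor. Output the threshold $\delta_i$ of a surviving class with the smallest $R_i$. If no class survives, output any threshold.

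Let $\beta$ lie in class $j$. If $j$ is the rougher class of a tested pair, it wins by Step 4. If it is the smoother class, then on (5) the voxels counted above have $0<|\beta_v|\le2\delta_1$, so it wins by Step 5. Thus $j$ survives except with probability $O(V^{-2})$.

The chosen class $i$ then has $R_i\le R_j$, and no test was run between $i$ and $j$. Their labels therefore differ on a fraction at most $R_j\ell^2$ of the voxels. By (9), the expected sign error is at most $R_j(1+\ell^2)+O(V^{-2})$. ∎

## E Proof of Theorem 3: necessity

Take $L$ to be a sufficiently large constant. Unless stated otherwise, the noise is standard Gaussian and the other coefficients are zero. This section does not use the restriction $s_i\le1$.

**Step 1: a single class.** On the open unit cube put

$$\phi(x)=\Big\{\sum_{i=1}^K\frac1{x_i(1-x_i)}\Big\}^{-s},$$

and extend it by zero. This function is comparable to the $s$th power of the distance to the boundary, and its derivatives of order $j$ are bounded by a constant times the $(s-j)$th power. It is therefore Hölder of order $s$.

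Take a dyadic $h\asymp h_s$. On $\lceil h^{s\gamma-K}\rceil$ dyadic cubes of side $h$, place rescaled copies of $\pm h^s\phi$ with independent random signs. The boundary count in Section C gives

$$F(t)\le2h^{s\gamma}\min\{1,C(t/h^s)^{1/s}\}\le Ct^\gamma.$$

Flipping one sign changes the mean of the data by a vector of squared norm at most $CVh^{K+2s}\le C$. So each voxel in these cubes is mislabeled with probability at least $c$. The worst-case expected sign error is at least $ch^{s\gamma}$, which proves $r_i\le r^*(s_i,\gamma_i)$.

**Step 2: scales for a pair.** Suppose these bounds hold but $\min(r_1,r_2)>\Phi_{12}$. Choose $r$ strictly between the two. Since $r<1/K$, there is a multiple $R\asymp V^{-r}$ of $1/n$. For a small constant $\eta>0$, put

$$a=R^{1/\gamma_2},\qquad b=V^\eta R^\theta,\qquad h=b^{1/s_1},\qquad k=\max(1,Vh^K).$$

If $\eta$ is small enough, at least one of the following holds:

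1. $r>\max\{1/A,2/(A+B)\}$, and $VRa^2b^2k\to0$.
2. $M=Q$ and $r>1/B$, and $Vh^K\to0$.

Indeed, if $M=Q$ and $r\le1/B$, then $2/(A+B)<r\le1/B$. This forces $A>B$, so case 1 holds.

By (11), $VRa^2\ge c$. Both cases therefore give $Vb^{2+K/s_1}\to0$, that is, $b=o(h_{s_1}^{s_1})$. Since $r<r^*(s_1,\gamma_1)$, we obtain $b^{\gamma_1}=o(R)$. Consequently,

$$h\le b^{\gamma_1}=o(R),\qquad a\le b^{1+\gamma_1}/R=o(b).\tag{13}$$

Also $h_{s_2}^{s_2}=o(a)$, because $r<r^*(s_2,\gamma_2)$. Comparing these relations gives $s_1<s_2$. Finally, $a^{\gamma_1}=o(R)=o(a^{\gamma_2})$ gives $\gamma_1>\gamma_2$. This proves the remark after Theorem 3.

**Step 3: the ramp.** For a point $d$ with coordinates $d^1,\dots,d^K$, write $x=R-d^1$, and put

$$f(x)=a(x/R)_+^{s_2}.$$

Its Hölder norm of order $s_2$ is bounded because $a\le R^{s_2}$. At the voxels, the positive values of $x$ are $(i-\frac12)/n$ for $1\le i\le nR$. Hence

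$$F(t)\le R\min\{1,2(t/a)^{1/s_2}\}\le2t^{\gamma_2}.$$

So $f$ is in class 2, and it is positive on a slab of $VR$ voxels.

**Step 4: the islands.** We build a random function that has mean $f$ but vanishes on most of the slab. Let

$$\omega(u)=\frac{(1-u^2)_+^{s_1}}{\sum_{i\in\mathbb Z}\{1-(u-i)^2\}_+^{s_1}}.$$

This function is Hölder of order $s_1$, is comparable to $(1-|u|)_+^{s_1}$, and has integer translates summing to one. For $x>0$ put

$$T(d)=\big(x/h+\log(x/h),\ d^2/h,\ \dots,\ d^K/h\big).$$

Draw $\tau$ uniformly from $[0,1]^K$. The functions

$$\chi_j(d)=\prod_{i=1}^K\omega(T_i(d)-j_i-\tau_i),\qquad j\in\mathbb Z^K,$$

form a partition of unity on $\{x>0\}$. Keep those whose support meets $[0,1]^K$.

Let $x_j$ solve $T_1=j_1+\tau_1$. The support of $\chi_j$ lies in a box of side $2h$, and $|\log(x/x_j)|\le1$ on it. Define

$$w_j=\min(h,x_j),\qquad p_j=f(x_j)/w_j^{s_1},\qquad \varphi_j=f\chi_j/p_j.$$

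Since $h\le R$ and $s_1<s_2$, we have $p_j\le Ca/b=o(1)$. Also $0\le\varphi_j\le Cw_j^{s_1}\le Cb$.

Given $\tau$, draw independent $Z_j\sim\mathrm{Bernoulli}(p_j)$. Put $\zeta=\sum_jZ_j\varphi_j$ on $\{x>0\}$ and $\zeta=0$ elsewhere. Then

$$E(\zeta\mid\tau)=f,\qquad \Pr\{\zeta(d_v)\ne0\}\le Ca/b=o(1).\tag{14}$$

**Step 5: membership in class 1.** Rescale $d$ by $w_j$. On the region $|\log(x/x_j)|\le2$, the function $f/f(x_j)$ is bounded, and it and $T$ have bounded derivatives of each positive order. Therefore $\varphi_j=w_j^{s_1}\{f/f(x_j)\}\chi_j$ has Hölder norm of order $s_1$ at most $C$. The supports have bounded overlap, and the derivatives of order below $s_1$ tend uniformly to zero as $w_j\to0$. So the same bound holds for $\zeta$, with a larger constant.

For the margin condition, fix a slab voxel and write $x_v$ for its value of $x$. Put $b_v=\min(h,x_v)^{s_1}$. Whenever $\chi_j(d_v)>0$, we have $p_j\asymp f(x_v)/b_v$ and $\varphi_j(d_v)\asymp b_v\chi_j(d_v)$. Averaging over $\tau$ and using $\gamma_1\le1/s_1$ gives

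$$\sum_j\Pr\{0<\chi_j(d_v)\le u\}=\operatorname{vol}\Big\{w\in[-1,1]^K:0<\prod_i\omega(w_i)\le u\Big\}\le Cu^{\gamma_1}\log^K(2+1/u).$$

If $0<\zeta(d_v)\le t$, then some $j$ has $Z_j=1$ and $0<\varphi_j(d_v)\le t$. Hence the function $F$ of $\zeta$ satisfies

$$EF(t)\le Ct^{\gamma_1}\log^K(2+1/t)\cdot\frac1V\sum_{x_v>0}\frac{f(x_v)}{b_v^{1+\gamma_1}}.$$

Since $h\le R$, we have $b_v\ge b(x_v/R)^{s_1}$. Put $\mu=s_2-s_1-s_1\gamma_1$, which exceeds $-1$. The last factor above is at most

$$\frac a{b^{1+\gamma_1}}\cdot\frac1n\sum_{i=1}^{nR}\Big(\frac{i-1/2}{nR}\Big)^{\mu}\le\frac{CRa}{b^{1+\gamma_1}}\le CV^{-\eta}.$$

Apply Markov's inequality at the $O(\ell)$ dyadic values $t\in[V^{-2/\gamma_1}/2,1]$. With probability $1-o(1)$, we have $F(t)\le t^{\gamma_1}$ at all of them. At the smallest value this forces $F(t)=0$. Monotonicity then gives $F(t)\le(2t)^{\gamma_1}$ for every $t>0$. Thus $\zeta$ is in class 1 with probability $1-o(1)$.

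**Step 6: indistinguishability.** In case 1, fix $\tau$ and put

$$G_{jj'}=(X^\top X)_{qq}\sum_v\varphi_j(d_v)\varphi_{j'}(d_v).$$

Each support contains at most $Ck$ voxels, so $0\le G_{jj'}\le Cb^2k=o(1)$. Moreover, $G_{jj'}=0$ unless $j'-j\in\{-1,0,1\}^K$. Let $Z'$ be an independent copy of $Z$. The chi-square divergence of the mixture over $\zeta$ from the model $f$ satisfies

$$1+\chi^2=E\exp\Big\{\sum_{j,j'}G_{jj'}(Z_j-p_j)(Z'_{j'}-p_{j'})\Big\}.$$

Apply Hölder's inequality over the $3^K$ offsets $j'-j$. For each offset the summands are independent and centered. Since $Ee^Y\le e^{EY^2}$ for centered $Y$ with $|Y|\le1$,

$$\log(1+\chi^2)\le3^K\sum_{j,j'}G_{jj'}^2p_jp_{j'}\le Cb^2k\sum_vf(x_v)^2\le CVRa^2b^2k\to0.$$

The middle inequality uses $\sum_jp_j\varphi_j=f$. The bound is uniform in $\tau$, so the two laws are at total variation distance $o(1)$.

In case 2, we have $2h<1/n$, so each support contains at most one voxel. Given $\tau$, the values $\zeta(d_v)$ are then independent. Take $M$ conditionally independent copies and use the main effect $H(\zeta_1,\dots,\zeta_M)^\top$. Its $q$th coordinate is a fixed convex combination of nonnegative copies of $\zeta$. It therefore satisfies (14) and the conclusion of Step 5, with larger constants. By Lemma 6, given $\tau$, the data have exactly the law of a model with $q$th coefficient $f$ and admissible noise.

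**Step 7: conclusion.** For any selector, let $\Pi$ be the fraction of slab voxels labeled $+1$. Let $E_1$ and $E_2$ denote expectations under the island and ramp models, averaged over $\tau$. The worst-case expected sign error in class 2 is at least $R(1-E_2\Pi)$. By (14) and Step 5, that in class 1 is at least $R\{E_1\Pi-o(1)\}$. By Step 6, their sum is at least $R\{1-o(1)\}$. Since $R\asymp V^{-r}$ and $r<\min(r_1,r_2)$, the exponents are not attainable. ∎

## F Proof of Corollary 4

**(a)** Let $\rho$ be the smallest element of $\mathcal R$ that is at least $\max\{4\delta_s,(\lambda/V)^{1/(4+\gamma)}\}$. On the event (5), the middle term of (3) vanishes and $\mathrm{Err}(\rho)\le F(2\rho)\le C\rho^\gamma$. Also $\lambda/(V\rho^4)\le\rho^\gamma$. The exceptional probability is $O(V^{-2})$, which gives the stated exponent.

Since $r^*=\gamma/(2+K/s)$, this exponent equals $r^*$ when $s(2+\gamma)\le K$. In general $K/s\ge\gamma$, so $r^*\le\gamma/(2+\gamma)<2\gamma/(4+\gamma)$.

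**(b)** If $M>Q$, take the classes $(K/4,3t)$ and $(1/t,t)$ with $t\downarrow0$. Both optimal exponents are asymptotic to $t/2$. Both $A$ and $B$ are asymptotic to $4/t$, so $\Phi_{12}\sim t/4$.

If $M=Q$, take $(t,1)$ and $(1,t)$. Both optimal exponents are at least $t/(K+2)$, whereas $\Phi_{12}\le1/B\le2t^2/K$. Theorem 3 gives both claims.

**(c)** If $K\ge3$ and $s\le1$, then $s(2+\gamma)\le3\le K$. So part (a) applies when $M>Q$.

Conversely, use the two classes of Section 4, each with optimal exponent $1/(K+2)$. If $K\le2$, then for every $M$,

$$\Phi_{12}\le\max\Big\{\frac3{13},\frac6{4K+17}\Big\}<\frac1{K+2}.$$

If $K\ge3$ and $M=Q$, then $\Phi_{12}\le3/(4K+4)<1/(K+2)$. In either case the two optimal exponents violate (6). ∎
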